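# Low-rank Panel Quantile Regression: The Largest t-Statistic and the Shortest Confidence Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank panel quantile regression delivers $NT$ slope estimates whose errors are driven by only $N+T$ random vectors. We work out the consequences for simultaneous inference. When the rank is at least two, the largest $t$-statistic behaves like the largest of a constant times $NT\log\log(NT)/\log(NT)$ independent ones. When the rank is one, it can diverge polynomially. The sup-test for an additive slope, used with the Gumbel critical value for $NT$ cells, has asymptotic size zero on one side of an explicit threshold and size one on the other. A ridge term and a simulated critical value restore the nominal level. We then show that the sup-$t$ band is itself too wide. Adding the row and column standard errors, instead of their variances, gives a band that is asymptotically never wider and is narrower by a factor of up to $\sqrt2$. Under the least favorable error law, no valid procedure can shorten this band on a positive fraction of the cells. This also gives the exact constant for estimation in the maximum norm.

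## 1 Introduction

Low-rank panel models let the effect of a regressor vary over both individuals and time. The estimate is then an $N\times T$ table, and users want to know which cells are significant and whether the table has a simpler form. To first order, the error in cell $(i,t)$ has two components. One comes from the estimated factor and has standard error $a_{it}$. The other comes from the estimated loading and has standard error $b_{it}$. The same $N+T$ estimation errors are thus reused in all $NT$ cells.

Wang, Su and Zhang (2022, hereafter WSZ) test for an additive slope by taking the largest of the $NT$ studentized cells, and they calibrate it as if the cells were independent. Their test suggests two questions. How many independent $t$-statistics does a low-rank panel really contain? And how narrow can a band be if it must cover every cell?

For the first question, let $\mathsf b(m)=\log m-\frac12\log\log m-\frac12\log\pi$. This is the centering for half the maximum of $m$ independent $\chi^2_1$ variables. For rank $K\ge2$ we obtain a Gumbel limit with centering $\mathsf b(M_{NT})$, where
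$$M_{NT}=(2K-1)\,\gamma\,NT\,\frac{\log\log (NT)}{\log (NT)}\tag{1.1}$$
and $\gamma$ is the limiting density of $\log(a_{it}/b_{it})$ at zero. For rank one, the few cells whose loading and factor are both near zero take over, and the Bonferroni band has limiting coverage zero. The additivity test lies between these cases. In the benchmark design, its size tends to zero if the squared mean of the slope is less than twice its variance, and to one if it is greater.

For the second question, the sup-$t$ band has half-width close to $\sqrt{2\log(NT)}\,(a_{it}^2+b_{it}^2)^{1/2}$. We show that the right half-width is
$$W_{it}=a_{it}\sqrt{2\log T}+b_{it}\sqrt{2\log N},\tag{1.2}$$
which is no larger by the Cauchy–Schwarz inequality. A projection argument attains (1.2). The main work is a matching lower bound, which covers every band based on every estimator. A single band is therefore asymptotically shortest in almost all cells at once.

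Three lines of work are close to ours. The first concerns inference in low-rank panels. Pointwise normal limits are due to Bai (2003), Chernozhukov et al. (2019), Chen et al. (2021) and WSZ. Maxima over rows alone or columns alone are treated by Castagnetti et al. (2015), Lu and Su (2023) and Chang and Cape (2025). Abbe et al. (2020) give maximum-norm rates. Closest to us, Zhang et al. (2026) approximate the unstudentized maximum error of the common component by a Gaussian maximum and derive simultaneous intervals from it. They allow much more dependence than we do. We are not aware of an earlier derivation of (1.1) or of a sharp lower bound on the widths.

The second line concerns optimal bands. In fixed dimension, the sup-$t$ band is the narrowest band proportional to the pointwise standard errors (Montiel Olea and Plagborg-Møller, 2019). Outside that class, the best band depends on how the coordinates are weighted (Freyberger and Rai, 2018). In our setting this trade-off disappears to first order. Sharp sup-norm bounds are classically proved by reduction to many independent local problems (Korostelev, 1993). We nest two such reductions, and this is why the two standard errors add.

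The third line supplies tools. A triple logarithm of the same origin as ours appears in the diameter of a Gaussian sample (Matthews and Rukhin, 1993; Jammalamadaka and Janson, 2015). We follow the strategy used there, which is truncation followed by Poisson approximation. Wald statistics are known to be irregular at singular points (Dufour et al., 2013; Drton and Xiao, 2016). Here the maximum over cells finds such points even when a typical cell is regular. Our Gaussian coupling adapts the martingale embedding of Eldan et al. (2020).

Section 2 gives the model and the procedures. Section 3 contains the limit law and the optimal band, Section 4 treats the additivity test, and Section 5 concludes. Proofs are in the supplement.

*Notation.* Let $n=N\vee T$, $L=\log(NT)$ and $\ell=\log L$. The Euclidean, Frobenius and entrywise maximum norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The constants $c,C>0$ may change between appearances. All $O_p$ and $o_p$ terms are uniform in $i$ and $t$, and w.p.a.1 means with probability approaching one. Let $\psi(x)=\tau-\mathbf 1\{x\le0\}$ and $\rho_\tau(x)=x\psi(x)$.

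## 2 Model and Estimation

### 2.1 Model

As in WSZ, let
$$Y_{it}=\sum_{j=0}^pX_{j,it}\Theta_{j,it}+\epsilon_{it},\qquad \Theta_{j,it}=u_{i,j}'v_{t,j},\qquad u_{i,j},v_{t,j}\in\mathbb R^{K_j}.$$
The conditional $\tau$-quantile of $\epsilon_{it}$ is zero, $X_{0,it}=1$, and $X_{j,it}=l_{j,i}'w_{j,t}+e_{j,it}$ for $j\ge1$. The ranks are fixed and known.

Stacking over $j$ gives vectors $\mathbf u_i,\mathbf v_t\in\mathbb R^{\bar K}$ and $l_i,w_t,e_{it},X_{it}$. With $D_{it}=\operatorname{diag}(X_{0,it}I_{K_0},\dots,X_{p,it}I_{K_p})$, the model reads $Y_{it}=\mathbf u_i'D_{it}\mathbf v_t+\epsilon_{it}$. We call $(\mathbf u_i,l_i)$ and $(\mathbf v_t,w_t)$ the *types*, and put
$$\Phi_i=\mathbb E[D_{it}\mathbf v_t\mathbf v_t'D_{it}\mid l_i],\qquad \Psi_t=\mathbb E[D_{it}\mathbf u_i\mathbf u_i'D_{it}\mid w_t].$$
We fix one $j$, possibly the intercept, and write $\Theta,u_i,v_t,K$ for $\Theta_j,u_{i,j},v_{t,j},K_j$.

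### 2.2 Estimation Algorithm

Our limit theory applies to any estimator with the expansion in Assumption 2 below. To verify that assumption from primitive conditions, we use the following version of the classical one-step construction. Let $M$ bound $|\mathbf u_i|$ and $|\mathbf v_t|$, and set $\pi_n=n^{-1/4}$ and $\varrho_n=\{L/(n\pi_n)\}^{1/2}$. Assign the cells independently to $G_1$ or $G_2$ with probability $\pi_n$ each, and otherwise to $G_3$.

**Step 1: Pilot.** Let $(\tilde{\mathbf u}_i,\tilde{\mathbf v}_t)$ minimize $\sum_{G_1}\rho_\tau(Y_{it}-\mathbf u_i'D_{it}\mathbf v_t)$ over vectors of norm at most $M$.

**Step 2: Row and column regressions.** Use the cells in $G_2$. In each row, obtain $\dot{\mathbf u}_i$ by quantile regression of $Y_{it}$ on $D_{it}\tilde{\mathbf v}_t$. In each column, obtain $\dot{\mathbf v}_t$ by quantile regression of $Y_{it}$ on $D_{it}\tilde{\mathbf u}_i$.

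**Step 3: Scoring.** Let $\dot\epsilon_{it}=Y_{it}-\dot{\mathbf u}_i'D_{it}\dot{\mathbf v}_t$ and $\hat f=(2\varrho_n|G_3|)^{-1}\sum_{G_3}\mathbf 1\{|\dot\epsilon_{it}|\le\varrho_n\}$. Take the minimum-norm solution of
$$\min_{\{h_i\},\{k_t\}}\sum_{G_3}\big\{\psi(\dot\epsilon_{it})/\hat f-h_i'D_{it}\dot{\mathbf v}_t-\dot{\mathbf u}_i'D_{it}k_t\big\}^2,$$
and set $\hat{\mathbf u}_i=\dot{\mathbf u}_i+h_i$ and $\hat{\mathbf v}_t=\dot{\mathbf v}_t+k_t$. Let $\hat\Sigma_{u,i}$ be the $j$th diagonal block of
$$\tau(1-\tau)\hat f^{-2}\Big(T^{-1}\textstyle\sum_{t:(i,t)\in G_3}D_{it}\dot{\mathbf v}_t\dot{\mathbf v}_t'D_{it}\Big)^{-1},$$
and define $\hat\Sigma_{v,t}$ symmetrically.

Step 1 is not convex. We use it for its short analysis and make no computational claim.

### 2.3 Statistics and Bands

Let $\hat\Theta_{it}=\hat u_i'\hat v_t$ and
$$\hat a_{it}^2=\frac{\hat u_i'\hat\Sigma_{v,t}\hat u_i}{N},\qquad \hat b_{it}^2=\frac{\hat v_t'\hat\Sigma_{u,i}\hat v_t}{T},\qquad \hat r_{it}^2=\frac{\operatorname{tr}(\hat\Sigma_{u,i}\hat\Sigma_{v,t})}{NT}.$$
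The largest squared $t$-statistic and its ridge version are
$$S=\max_{i,t}\frac{(\hat\Theta_{it}-\Theta_{it})^2}{\hat a_{it}^2+\hat b_{it}^2},\qquad \tilde S=\max_{i,t}\frac{(\hat\Theta_{it}-\Theta_{it})^2}{\hat a_{it}^2+\hat b_{it}^2+L^2\hat r_{it}^2}.$$

To simulate a critical value, draw independent $\Delta_i^\sharp\sim\mathcal N(0,\hat\Sigma_{u,i}/T)$ and $\Gamma_t^\sharp\sim\mathcal N(0,\hat\Sigma_{v,t}/N)$. Recompute $\tilde S$ with numerator $(\hat u_i'\Gamma_t^\sharp+\hat v_t'\Delta_i^\sharp)^2$. Repeat this a fixed number $B$ of times, with $\alpha(B+1)$ an integer, and let $\hat c_\alpha$ be the $\alpha(B+1)$th largest value.

Finally, define $z_m>0$ by $\mathbb P(\chi^2_K\le z_m^2)^m=\sqrt{1-\alpha}$. The *additive band* is $\hat\Theta_{it}\pm\hat W_{it}$, where
$$\hat W_{it}=z_T\hat a_{it}+z_N\hat b_{it}+z_Nz_T\hat r_{it}.$$

## 3 Asymptotic Theory

### 3.1 The Estimator

**Assumption 1.** (i) $N/T\to\kappa\in(0,\infty)$. (ii) The families $\{(\mathbf u_i,l_i)\}$, $\{(\mathbf v_t,w_t)\}$ and $\{e_{it}\}$ are mutually independent. Each is i.i.d. with a fixed law of bounded support. (iii) $\mathbb Ee_{it}=0$, and $\mathbb Ee_{it}e_{it}'$, $\mathbb Eu_{i,j}u_{i,j}'$ and $\mathbb Ev_{t,j}v_{t,j}'$ are positive definite for all $j$.

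**Assumption 2.** There are $\delta\in(0,1/2)$, a random invertible matrix $H$, and independent $\mathcal N(0,I_K)$ vectors $\eta_i,\xi_t$, independent of the types, such that
$$\sqrt T(H\hat u_i-u_i)=\Sigma_{u,i}^{1/2}\eta_i+O_p(n^{-\delta}),\qquad \sqrt N(H'^{-1}\hat v_t-v_t)=\Sigma_{v,t}^{1/2}\xi_t+O_p(n^{-\delta}),$$
$$H\hat\Sigma_{u,i}H'=\Sigma_{u,i}+O_p(n^{-\delta}),\qquad H'^{-1}\hat\Sigma_{v,t}H^{-1}=\Sigma_{v,t}+O_p(n^{-\delta}).$$
Here $\Sigma_{u,i}$ and $\Sigma_{v,t}$ are fixed functions of $l_i$ and $w_t$, respectively, with eigenvalues in $[c,C]$.

**Assumption 3.** The $\epsilon_{it}$ are i.i.d. and independent of the types and of $\{e_{it}\}$. Their density $f$ is Lipschitz, and $f(0)>0$.

Assumption 1 allows the loadings and factors to be correlated with the regressors. It implies that $\mathbb E[X_{it}X_{it}'\mid\text{types}]$, $\Phi_i$ and $\Psi_t$ have eigenvalues in $[c,C]$. Assumption 2 is the usual linear expansion with the scores replaced by Gaussian vectors, possibly on an enlarged probability space. Assumption 3 is used only in the next proposition and in the lower bound.

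**Proposition 3.1.** *Under Assumptions 1 and 3, the estimator of Section 2.2 satisfies Assumption 2 with $\delta=1/9$ and*
$$\Sigma_{u,i}=\sigma^2[\Phi_i^{-1}]_{jj},\qquad \Sigma_{v,t}=\sigma^2[\Psi_t^{-1}]_{jj},\tag{3.1}$$
*where $\sigma^2=\tau(1-\tau)/f(0)^2$ and $[\cdot]_{jj}$ is the $j$th diagonal block.*

### 3.2 The Largest t-Statistic

Put $a_{it}^2=u_i'\Sigma_{v,t}u_i/N$ and $b_{it}^2=v_t'\Sigma_{u,i}v_t/T$.

**Assumption 4.** (i) The laws of $u_i$ given $l_i$ and of $v_t$ given $w_t$ have densities bounded by $C$. (ii) The density of $\frac12\log(u_i'\Sigma_{v,t}u_i/v_t'\Sigma_{u,i}v_t)$ at $\frac12\log\kappa$, denoted by $\gamma$, is positive.

Part (i) makes the density in (ii) continuous. Part (ii) requires cells in which the two sources of error have the same size.

**Theorem 3.2.** *Let Assumptions 1, 2 and 4 hold, and put*
$$\beta_{NT}(K,\gamma)=L-\tfrac32\log L+\log\log L+\log\frac{(2K-1)\gamma}{\sqrt\pi}=\mathsf b(M_{NT})+o(1).$$

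*(i) For every $K\ge1$ and $x\in\mathbb R$, $\ \mathbb P\{\tilde S/2\le\beta_{NT}(K,\gamma)+x\}\to\exp(-e^{-x})$.*

*(ii) If $K\ge2$, then $S=\tilde S+o_p(1)$, so $S$ has the same limit.*

*(iii) If $K=1$ and the densities in Assumption 4(i) are at least $c$ on a fixed neighborhood of zero, then $\mathbb P(S>n^\delta)\to1$.*

*(iv) For every $K\ge1$, $\ \mathbb P(\tilde S>\hat c_\alpha)\to\alpha$.*

**Remark 1.** No row error can carry much more than $\log N$ of the total $S/2\approx L$, and no column error much more than $\log T$. In an extreme cell, the row's share must therefore fall in a window of length of order $\ell/L$. This explains the factor in (1.1). The rank affects only the constant. Convergence is slow, so $\hat c_\alpha$ is preferable to the Gumbel quantile in practice.

**Remark 2.** Part (iii) covers a one-factor model whose loadings and factors are spread around zero. There, any band $\hat\Theta_{it}\pm z(\hat a_{it}^2+\hat b_{it}^2)^{1/2}$ with $z=O_p(\sqrt L)$ has limiting coverage zero. This includes the Bonferroni band and the sup-$t$ band calibrated by a Gaussian multiplier bootstrap of the linear term.

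### 3.3 The Shortest Band

**Theorem 3.3.** *Under Assumptions 1 and 2, for every $K\ge1$:*

*(i) $\liminf\mathbb P(|\hat\Theta_{it}-\Theta_{it}|\le\hat W_{it}\text{ for all }i,t)\ge1-\alpha$.*

*(ii) $\hat W_{it}=\{1+o_p(1)\}W_{it}+O_p(L/n)$, with $W_{it}$ as in (1.2).*

*(iii) In every cell, $\hat W_{it}\le\{1+o(1)\}\sqrt{2L}\,(\hat a_{it}^2+\hat b_{it}^2+L^2\hat r_{it}^2)^{1/2}$.*

**Remark 3.** By Theorem 3.2, the bound in (iii) is the half-width of the exactly calibrated sup-$t$ band. At a given cell, the ratio of the sup-$t$ width to the additive width is asymptotically $\{2(a_{it}^2+b_{it}^2)\}^{1/2}/(a_{it}+b_{it})$. This lies in $(1,\sqrt2]$ unless $a_{it}=b_{it}$.

The dominance is asymptotic. For $N=T=200$, $K=1$ and $\alpha=0.05$, we have $z_N\approx3.83$, against a Bonferroni value of $4.85$. Ignoring the second-order term, the additive band is then 21% narrower than Bonferroni where one component dominates, and 12% wider where the two are equal.

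**Assumption 5.** (i) The laws of $\mathbf u_i$ given $l_i$ and of $\mathbf v_t$ given $w_t$ have densities. (ii) For some $J>0$, as $d\to0$, the variable $\log\{f(\epsilon_{it}-d)/f(\epsilon_{it})\}$ has mean $-\frac12Jd^2+o(d^2)$ and second moment $O(d^2)$.

Here $J$ is the Fisher information. Part (ii) holds for normal, Student and asymmetric Laplace errors.

**Theorem 3.4.** *Let Assumptions 1, 3 and 5 hold. Define $W_{it}$ by (1.2) and (3.1) with $\sigma^2=1/J$, and fix $\varepsilon\in(0,1)$.*

*(i) For any intervals $C_{it}$ computed from the data,*
$$\mathbb P\Big(\Theta_{it}\in C_{it}\text{ for all }i,t,\ \text{ and }\ \#\{(i,t):\operatorname{length}(C_{it})\le2(1-\varepsilon)W_{it}\}\ge\varepsilon NT\Big)\to0.$$
*For this part, Assumption 1(i) may be replaced by $N,T\to\infty$ with $\log N/T+\log T/N\to0$.*

*(ii) Let $W^*$ be the essential supremum of $W_{11}$. Every estimator $\check\Theta$ satisfies $\mathbb P\{\|\check\Theta-\Theta\|_{\max}\le(1-\varepsilon)W^*\}\to0$.*

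**Remark 4.** For $f(x)\propto\exp\{-\rho_\tau(x)/s\}$ we have $1/J=\tau(1-\tau)/f(0)^2$, and every value of $f(0)$ occurs in this family. For these least favorable errors, Proposition 3.1 and Theorems 3.3 and 3.4 match exactly. The additive band is then shortest in all but a vanishing fraction of cells, and $W^*$ is the optimal maximum-norm error, including the constant. The lower bound allows the procedure to know all the laws involved. It also applies to bands that cover conditionally on the types, because such bands cover on average. A valid band of constant width needs half-width $\{1-o(1)\}W^*$ in every cell.

## 4 Specification Test

Let $K=2$ and consider the hypothesis $H_0:\Theta_{it}=\lambda_i+g_t$. Let $\hat u_i^c$ and $\hat v_t^c$ be $\hat u_i$ and $\hat v_t$ minus their sample means, so that $\hat u_i^{c\prime}\hat v_t^c$ is the doubly demeaned estimate. Without cross-fitting, the statistic of WSZ is
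$$S^*=\max_{i,t}\frac{(\hat u_i^{c\prime}\hat v_t^c)^2}{\hat u_i^{c\prime}\hat\Sigma_{v,t}\hat u_i^c/N+\hat v_t^{c\prime}\hat\Sigma_{u,i}\hat v_t^c/T}.$$
Their critical value is $c^G_\alpha=2\mathsf b(NT)-2\log|\log(1-\alpha)|$. Let $\tilde S^*$ be $S^*$ with $L^2\hat r_{it}^2$ added to the denominator. Simulate its critical value $\hat c_\alpha^*$ as in Section 2.3, using $\hat u_i^c$ and $\hat v_t^c$.

**Assumption 6.** (i) $u_i=(1,\lambda_i)'$ and $v_t=(g_t,1)'$. The variables $\lambda_i$ and $g_t$ have bounded densities that are at least $c$ near their means. (ii) $\Sigma_{u,i}=\Sigma_u=(\sigma^u_{kl})$ and $\Sigma_{v,t}=\Sigma_v=(\sigma^v_{kl})$ are constant.

Part (i) imposes $H_0$. WSZ also assume (ii). Define
$$m=-\frac{\sigma^u_{12}}{\sigma^u_{11}}-\frac{\sigma^v_{12}}{\sigma^v_{22}},\qquad d_u=\frac{\det\Sigma_u}{(\sigma^u_{11})^2},\qquad d_v=\frac{\det\Sigma_v}{(\sigma^v_{22})^2},\qquad \omega=\frac{m^2}{d_u+d_v}.$$
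Let $\gamma^*$ be the density of $\frac12\log[\sigma^v_{22}(\lambda_i-\mathbb E\lambda_i)^2/\{\sigma^u_{11}(g_t-\mathbb Eg_t)^2\}]$ at $\frac12\log\kappa$. It is positive by (i).

**Theorem 4.1.** *Under Assumptions 1, 2 and 6, $S^*/L\to\max\{2,\,1+\omega/2\}$ in probability. Moreover:*

*(i) If $\omega<2$, then $S^*/2-\beta_{NT}(1,\gamma^*)$ has a standard Gumbel limit, and $\mathbb P(S^*>c^G_\alpha)\to0$.*

*(ii) If $\omega>2$, then $\mathbb P(S^*>c^G_\alpha)\to1$.*

*(iii) For every $\omega$, $\ \tilde S^*/2-\beta_{NT}(1,\gamma^*)$ has a standard Gumbel limit, and $\mathbb P(\tilde S^*>\hat c^*_\alpha)\to\alpha$.*

**Remark 5.** In the benchmark design, $\Sigma_u\propto(\mathbb Ev_tv_t')^{-1}$ and $\Sigma_v\propto(\mathbb Eu_iu_i')^{-1}$. This holds in Proposition 3.1 with one regressor $X_{1,it}=e_{1,it}$. Then $m=\mathbb E\lambda_i+\mathbb Eg_t$, $d_u=\operatorname{Var}(g_t)$ and $d_v=\operatorname{Var}(\lambda_i)$, so
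$$\omega=(\mathbb E\Theta_{it})^2/\operatorname{Var}(\Theta_{it}).$$
Adding a constant to every slope preserves $H_0$, yet it can move the limiting size from zero to one.

**Remark 6.** Theorem 4.2 of WSZ states a Gumbel limit with centering $\mathsf b(NT)$. Its proof reduces the statistic to a linear term. The Gaussian version of that term consists of one copy of the field in Lemma B.1 for each third of the sample, with $K=1$. By the lemma, half its largest square, minus $\mathsf b(NT)$, tends to $-\infty$. The stated centering is therefore not correct for that term. This is consistent with the sizes of 0.010 to 0.029 that WSZ report for $N=150$ at nominal level 0.05. We do not analyze their averaging of variance estimates across folds, which may move the threshold $\omega=2$.

## 5 Conclusion

The cells of a low-rank panel share their estimation errors, and this changes simultaneous inference in three ways. The effective number of cells is (1.1). Cells near the singular point of the product $u'v$ need a ridge. The shortest band adds standard errors. Our results assume independent types and, except for Theorem 3.4(i), comparable $N$ and $T$. Serially dependent factors are not covered.

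---

# Supplement

Section A proves the main results from four lemmas, which are stated and proved in Section B.

## A Proofs of the Main Results

### A.1 Proof of Proposition 3.1

All bounds with constants hold w.p.a.1. Capital letters denote the matrices of loadings and factors. Every row and column has at most $Cn\pi_n$ cells outside $G_3$.

**Step 1: The pilot.** Lemma B.3 with $d\asymp n$ gives $\|\tilde U_j\tilde V_j'-U_jV_j'\|_F\le Cn\varrho_n$. The singular values of $U_j$ and $V_j$ are of order $\sqrt n$, and those of $\tilde U_j$ and $\tilde V_j$ are at most $C\sqrt n$. By Weyl's inequality, the latter are also of order $\sqrt n$.

Put $R_j=V_j'\tilde V_j(\tilde V_j'\tilde V_j)^{-1}$. Right multiplication by $\tilde V_j(\tilde V_j'\tilde V_j)^{-1}$ gives $\|\tilde U_j-U_jR_j\|_F\le C\sqrt n\varrho_n$. So $R_j$ and $R_j^{-1}$ are bounded. Substituting back gives $\|\tilde V_j-V_jR_j'^{-1}\|_F\le C\sqrt n\varrho_n$. Until Step 5, we represent the truth by $(U_jR_j,V_jR_j'^{-1})$.

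**Step 2: Uniform rates.** Condition on the types, on $G_1$ and on its data. Apply Lemma B.3 with $d=\bar K$ to the remaining cells of row $i$. Restrict the loading to a large fixed ball, and let $\beta^*$ correspond to $\mathbf u_i$. This gives
$$\sum_{t:(i,t)\notin G_1}\sum_j\{(\dot u_{i,j}-u_{i,j})'\tilde v_{t,j}\}^2\le Cn\varrho_n^2.$$
The Gram matrices of the $\tilde v_{t,j}$ over these cells are at least $cnI$. Hence every restricted minimizer is within $C\varrho_n$ of $\mathbf u_i$. By convexity, the restriction does not bind. A union bound, and the same argument for columns, give $|\dot{\mathbf u}_i-\mathbf u_i|+|\dot{\mathbf v}_t-\mathbf v_t|\le C\varrho_n$ for all $i,t$.

**Step 3: The Hessian.** Let $x_{it}\in\mathbb R^{\bar K(N+T)}$ have $D_{it}\dot{\mathbf v}_t$ in row block $i$, $D_{it}\dot{\mathbf u}_i$ in column block $t$, and zeros elsewhere. Write $\mathcal H=\sum_{G_3}x_{it}x_{it}'=\mathcal D+\mathcal O$, where $\mathcal D$ is the block diagonal part.

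Every $x_{it}$ is orthogonal to the space $\mathcal K=\{(\dot U_jA_j,-\dot V_jA_j')_j:A_j\in\mathbb R^{K_j\times K_j}\}$. If $\theta=(P_j,Q_j)_j\perp\mathcal K$, then $\dot U_j'P_j=Q_j'\dot V_j$. Hence
$$\sum_j\|P_j\dot V_j'+\dot U_jQ_j'\|_F^2=\sum_j\big(\|P_j\dot V_j'\|_F^2+\|\dot U_jQ_j'\|_F^2+2\|\dot U_j'P_j\|_F^2\big)\ge cn|\theta|^2.$$
The cells outside $G_3$ contribute at most $Cn\pi_n|\theta|^2$ to the left side. So the mean of $\mathcal H$, given the types, the partition and the pilot data, is at least $cnI$ on $\mathcal K^\perp$. The summands of $\mathcal H$ are bounded and their matrix variance is $O(n)$. By the matrix Bernstein inequality, $\mathcal H$ is within $O_p(\sqrt{nL})$ of its mean in operator norm. Thus $\ker\mathcal H=\mathcal K$ and $\|\mathcal H^+\|_{op}\le C/n$.

The blocks of $\mathcal D$ are at least $cnI$, and the rows of $\mathcal O$ have norm at most $C\sqrt n$. For $y\perp\mathcal K$,
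$$\mathcal H^+y=\mathcal D^{-1}y-\mathcal D^{-1}\mathcal O\mathcal H^+y,\qquad\text{so}\qquad\|\mathcal H^+y\|_{\max}\le C\|y\|_{\max}/n.\tag{A.1}$$

**Step 4: Linearization.** Let $\theta^0$ stack the $\mathbf u_i-\dot{\mathbf u}_i$ and the $\mathbf v_t-\dot{\mathbf v}_t$. Then $\dot\epsilon_{it}=\epsilon_{it}+x_{it}'\theta^0+O(\varrho_n^2)$. Since $f$ is Lipschitz, $\hat f=f(0)+O_p(\varrho_n)$, and on $G_3$,
$$\psi(\dot\epsilon_{it})=f(0)x_{it}'\theta^0+O(\varrho_n^2)+\zeta_{it}.$$
Given everything except the errors in $G_3$, the $\zeta_{it}$ are independent, centered and bounded.

For a row $o'$ of $\mathcal O$, the squared coefficients of the $\zeta_{it}$ in $o'\mathcal H^+\sum x_{it}\zeta_{it}$ sum to $o'\mathcal H^+o\le C$. By Hoeffding's inequality, these sums are $O_p(\sqrt L)$. So by (A.1), the update in the scoring step equals, entrywise,
$$\theta^0-\Pi_{\mathcal K}\theta^0+f(0)^{-1}\mathcal D^{-1}\sum_{G_3}x_{it}\zeta_{it}+O_p(\varrho_n^2),$$
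where $\Pi_{\mathcal K}$ projects on $\mathcal K$. The matrices $A_j$ representing $\Pi_{\mathcal K}\theta^0$ are $O(\varrho_n)$. Up to $O(\varrho_n^2)$, this term replaces $(U_j,V_j)$ by $(U_j(I-A_j),V_j(I-A_j')^{-1})$. We absorb it into $H$.

**Step 5: The Gaussian term.** Consider row block $i$ of $\sum x_{it}\zeta_{it}$. By Bernstein's inequality, each of the following changes costs $O_p(\sqrt{nL\pi_n})$:

- replacing $\dot{\mathbf v}_t$ by $\mathbf v_t$;
- replacing $\zeta_{it}$ by $\psi(\epsilon_{it})$, since their difference has variance $O(\varrho_n)$;
- adding the cells outside $G_3$, after undoing the bounded transformation $R_j$.

Let $\Phi_i^\circ=T^{-1}\sum_tD_{it}\mathbf v_t\mathbf v_t'D_{it}=\Phi_i+O_p(\sqrt{L/n})$. In the original coordinates, block $i$ of $\mathcal D/T$ is $\Phi_i^\circ+O(\pi_n)$. This gives the rate for $\hat\Sigma_{u,i}$. It also gives, for a block diagonal $\mathbf H$,
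$$\sqrt T(\mathbf H\hat{\mathbf u}_i-\mathbf u_i)=\frac{(\Phi_i^\circ)^{-1}}{f(0)\sqrt T}\sum_tD_{it}\mathbf v_t\psi(\epsilon_{it})+O_p(n^{-1/9}).$$
Columns are symmetric.

Now condition on the types and regressors. Apply Lemma B.4 to the variables $\psi(\epsilon_{it})/\sqrt{\tau(1-\tau)}$, with blocks $(T\Phi_i^\circ)^{-1/2}D_{it}\mathbf v_t$ and $(N\Psi_t^\circ)^{-1/2}D_{it}\mathbf u_i$. The leading terms become $\sigma\Phi_i^{-1/2}\mathbf g_i$ and $\sigma\Psi_t^{-1/2}\tilde{\mathbf g}_t$, where the $\mathbf g_i,\tilde{\mathbf g}_t$ are independent standard normal vectors, independent of the conditioning variables. Taking block $j$ completes the proof. ∎

### A.2 Proof of Theorem 3.2

All statistics are invariant to $H$, so from now on we take $H=I$. Let $\Delta_i=\hat u_i-u_i$ and $\Gamma_t=\hat v_t-v_t$. Both are $O_p(\sqrt{L/n})$, and
$$\hat\Theta_{it}-\Theta_{it}=u_i'\Gamma_t+v_t'\Delta_i+\Delta_i'\Gamma_t=\hat u_i'\Gamma_t+\hat v_t'\Delta_i-\Delta_i'\Gamma_t.\tag{A.2}$$
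Put $s_{it}^2=a_{it}^2+b_{it}^2$, $\hat s_{it}^2=\hat a_{it}^2+\hat b_{it}^2$ and
$$Z_{it}=\big(N^{-1/2}u_i'\Sigma_{v,t}^{1/2}\xi_t+T^{-1/2}v_t'\Sigma_{u,i}^{1/2}\eta_i\big)/s_{it}.\tag{A.3}$$
Call row $i$ *small* if $|u_i|\le L^3n^{-1/2}$, and define small columns likewise. The *corner* consists of the cells whose row and column are both small.

Outside the corner, $s_{it}\ge cL^3/n$. We also have
$$\hat\Theta_{it}-\Theta_{it}=s_{it}\{Z_{it}+O_p(n^{-\delta})\}+O_p(L/n),\qquad \hat s_{it}=s_{it}\{1+O_p(n^{-\delta})\}+O_p(\sqrt L/n),$$
and $L\hat r_{it}=O_p(L/n)$. Since $Z_{it}^2=O_p(L)$, each squared ratio outside the corner is $Z_{it}^2+O_p(1/L)$, with or without the ridge.

The expected number of small rows is at most $CL^3\sqrt n$, and $\eta_i$ is independent of $u_i$. A union bound gives
$$\max_{i\text{ small}}|\eta_i|^2\le\{\tfrac12+o_p(1)\}L,\qquad\max_{t\text{ small}}|\xi_t|^2\le\{\tfrac12+o_p(1)\}L.\tag{A.4}$$
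By Cauchy–Schwarz, both $Z_{it}^2$ and $(\hat u_i'\Gamma_t+\hat v_t'\Delta_i)^2/\hat s_{it}^2$ are at most $\{1+o_p(1)\}L$ in the corner. By Lemma B.1, $\max Z_{it}^2=\{2+o_p(1)\}L$. So, by (A.2), either statistic equals $\max Z_{it}^2+o_p(1)$ provided that $(\Delta_i'\Gamma_t)^2$ divided by its denominator is $O_p(1)$.

**Statement (i).** The proviso holds because $|\Delta_i'\Gamma_t|=O_p(L/n)$ and $L\hat r_{it}\ge cL/n$ w.p.a.1. Now apply Lemma B.1.

**Statement (ii).** Let $\check u_i=u_i+T^{-1/2}\Sigma_{u,i}^{1/2}\eta_i$, so that $\hat u_i=\check u_i+O_p(n^{-1/2-\delta})$. Given $(l_i,\eta_i)$, the density of $\check u_i$ is bounded. For $K\ge2$ and $\varepsilon<1$,
$$\mathbb P\{\sqrt n|\check u_i|\le\varepsilon(1+|\eta_i|^2)\}\le C\varepsilon^Kn^{-K/2}\le C\varepsilon^2/n.$$
Hence $\max_i(1+|\eta_i|^2)/(\sqrt n|\hat u_i|)=O_p(1)$, and likewise for columns. W.p.a.1, $|\Delta_i|^2\le C(1+|\eta_i|^2)/n$, $|\Gamma_t|^2\le C(1+|\xi_t|^2)/n$ and $\hat s_{it}\ge cn^{-1/2}(|\hat u_i|\vee|\hat v_t|)$. Therefore
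$$\frac{|\Delta_i'\Gamma_t|}{\hat s_{it}}\le\frac{|\Delta_i|^2+|\Gamma_t|^2}{2\hat s_{it}}\le C\frac{1+|\eta_i|^2}{\sqrt n|\hat u_i|}+C\frac{1+|\xi_t|^2}{\sqrt n|\hat v_t|}=O_p(1).$$

**Statement (iii).** A row satisfies $1\le|\eta_i|\le2$ and $|\check u_i|\le n^{-1/2-\delta}$ with probability at least $cn^{-1/2-\delta}$. Rows are independent and $\delta<1/2$, so such a row exists w.p.a.1. So does such a column. At their intersection, $|u_i|,|v_t|\ge cn^{-1/2}$, while $\hat u_i$ and $\hat v_t$ are $O_p(n^{-1/2-\delta})$. Thus $|\hat\Theta_{it}-\Theta_{it}|\ge c/n$ and $\hat s_{it}=O_p(n^{-1-\delta})$. This gives $1/S=O_p(n^{-2\delta})$.

**Statement (iv).** The reduction above applies to each simulated statistic, with fresh vectors $\eta^\sharp,\xi^\sharp$ and no product term. So $\tilde S$ and its $B$ copies are within $o_p(1)$ of variables $S_0,\dots,S_B$ that are i.i.d. given the types, each distributed as $\max Z_{it}^2$.

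Theorem 3 of Chernozhukov et al. (2015) states that the maximum $Z^*$ of finitely many jointly Gaussian $\mathcal N(0,1)$ variables satisfies $\sup_x\mathbb P(|Z^*-x|\le h)\le4h(\mathbb EZ^*+1)$. Apply it, given the types, to $\{\pm Z_{it}\}$ with $h=\varepsilon/\sqrt L$. Since $S_0/L\to2$, we get $\limsup\mathbb P(|S_0-S_1|\le\varepsilon)\le C\varepsilon$. So w.p.a.1 the rank of $\tilde S$ equals the rank of $S_0$, which is uniform on $\{1,\dots,B+1\}$. ∎

### A.3 Proof of Theorem 3.3

Let $\hat\eta_i=\sqrt T\hat\Sigma_{u,i}^{-1/2}\Delta_i=\eta_i+o_p(n^{-\delta/2})$, and define $\hat\xi_t$ likewise. By (A.2),
$$|\hat\Theta_{it}-\Theta_{it}|\le\hat a_{it}|\hat\xi_t|+\hat b_{it}|\hat\eta_i|+\hat r_{it}|\hat\eta_i||\hat\xi_t|.$$
We have $z_m^2\sim2\log m$, so $z_Nn^{-\delta/2}\to0$. Hence the event $\{\max_i|\eta_i|\le z_N-n^{-\delta/2},\ \max_t|\xi_t|\le z_T-n^{-\delta/2}\}$ has probability tending to $1-\alpha$. This proves (i).

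Statement (ii) follows from $\hat a_{it}=a_{it}\{1+o_p(1)\}+O_p(\sqrt L/n)$, its analogue for $\hat b_{it}$, and $\hat r_{it}=O_p(1/n)$. Statement (iii) follows from Cauchy–Schwarz, since $z_N^2+z_T^2+(z_Nz_T/L)^2\sim2L$. ∎

### A.4 Proof of Theorem 3.4

**Statement (i).** Choose a finite set $\mathcal Z$ in the open unit ball of $\mathbb R^{\bar K}$ such that $\max_{z\in\mathcal Z}z'x\ge(1-\varepsilon/2)|x|$ for all $x$. Put
$$h_i(z)=\Big(\frac{2\log N}{JT}\Big)^{1/2}\Phi_i^{-1/2}z,\qquad k_t(z)=\Big(\frac{2\log T}{JN}\Big)^{1/2}\Psi_t^{-1/2}z.\tag{A.5}$$
Let $\theta(\mathbf u,\mathbf v)$ be the inner product of the $j$th blocks, and let $\varepsilon'=\varepsilon/(4|\mathcal Z|^2)$. We work on the event that the band covers, and we discard finitely many events of vanishing probability.

*Moving the rows.* The set $\mathcal U_i=\{\mathbf u:\theta(\mathbf u,\mathbf v_t)\in C_{it}\text{ for all }t\}$ depends only on the data and the factors. It contains $\mathbf u_i$ for every $i$. By Lemma B.2, for each $z\in\mathcal Z$, all but $\varepsilon'N$ rows satisfy $\mathbf u_i+h_i(z)\in\mathcal U_i$.

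*Moving the columns.* For $z\in\mathcal Z$, let
$$\mathcal V_t^z=\{\mathbf v:\theta(\mathbf u_i+h_i(z),\mathbf v)\in C_{it}\text{ for all but at most }\varepsilon'N\text{ rows }i\}.$$
This set depends only on the data and the row types. By the previous step, it contains $\mathbf v_t$ for *every* $t$. We can therefore apply the column version of Lemma B.2. For each $\tilde z\in\mathcal Z$, all but $\varepsilon'T$ columns satisfy $\mathbf v_t+k_t(\tilde z)\in\mathcal V_t^z$.

*Counting.* Outside a set of at most $2|\mathcal Z|^2\varepsilon'NT=\varepsilon NT/2$ cells, $C_{it}$ contains all the points
$$\theta(\mathbf u_i+h_i(z),\mathbf v_t+k_t(\tilde z))=\Theta_{it}+z'x_{it}+\tilde z'\tilde x_{it}+O\Big(\sqrt{\tfrac{\log N\log T}{NT}}\Big),\qquad z,\tilde z\in\mathcal Z.$$
Here $|x_{it}|=b_{it}\sqrt{2\log N}$ and $|\tilde x_{it}|=a_{it}\sqrt{2\log T}$ by (3.1). Such an interval has length at least $2(1-\varepsilon/2)W_{it}$ minus twice the bound on the remainder. Now $W_{it}\ge c|u_i|\sqrt{\log T/N}$, $\log N/T\to0$ and $\mathbb P(u_i=0)=0$. So the remainder is below $\varepsilon W_{it}/4$ in all but $o_p(N)$ rows. Fewer than $\varepsilon NT$ intervals can then have length at most $2(1-\varepsilon)W_{it}$.

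**Statement (ii).** Under Assumption 1(i), $\sqrt{N/L}\,W_{it}$ converges uniformly to a fixed bounded function of the types. By the law of large numbers, w.p.a.1 a fixed positive fraction of cells has $(1-\varepsilon/2)W_{it}\ge(1-\varepsilon)W^*$. Apply (i), with a smaller $\varepsilon$, to the intervals $\check\Theta_{it}\pm(1-\varepsilon)W^*$. ∎

### A.5 Proof of Theorem 4.1

Write $\mu=\sigma^u_{11}$, $\nu=\sigma^v_{22}$, $\lambda_i^c=\lambda_i-\mathbb E\lambda_i$ and $g_t^c=g_t-\mathbb Eg_t$. Write $\hat u_i^c=(x_i,\hat\lambda_i)'$ and $\hat v_t^c=(\hat g_t,y_t)'$. By Assumption 2,
$$x_i=\sqrt{\mu/T}\{\eta_i^\circ+O_p(n^{-\delta})\},\qquad \hat\lambda_i=\lambda_i^c+T^{-1/2}(\Sigma_u^{1/2}\eta_i)_2+O_p(n^{-1/2}),\tag{A.6}$$
where $\eta_i^\circ=(\Sigma_u^{1/2}\eta_i)_1/\sqrt\mu$ is standard normal. Symmetric formulas hold for $y_t$ and $\hat g_t$, with a standard normal $\xi_t^\circ$.

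**Step 1: Outside the corner.** Define the corner by $|\lambda_i^c|,|g_t^c|\le L^3n^{-1/2}$. The numerator of $S^*$ is $(x_i\hat g_t+y_t\hat\lambda_i)^2$. As in Section A.2, outside the corner each ratio is $Z_{it}^2+o_p(1)$, with or without the ridge, where now
$$Z_{it}=\frac{\sqrt{\nu/N}\,\lambda_i^c\xi_t^\circ+\sqrt{\mu/T}\,g_t^c\eta_i^\circ}{\{\nu(\lambda_i^c)^2/N+\mu(g_t^c)^2/T\}^{1/2}}.$$
This is (A.3) with $K=1$ and $\gamma=\gamma^*$. By (A.4) and Lemma B.1, its largest square is attained outside the corner w.p.a.1.

**Step 2: Upper bound in the corner.** Replacing the estimated covariance matrices by $\Sigma_u$ and $\Sigma_v$ changes the denominators by a factor $1+o_p(1)$. Drop the indices and put
$$\tilde\lambda=\hat\lambda+x\sigma^v_{12}/\nu,\quad\tilde g=\hat g+y\sigma^u_{12}/\mu,\quad P=Tx^2/\mu,\quad Q=Ny^2/\nu,\quad R=\frac{\mu\nu(d_vP+d_uQ)}{NT}.$$
Completing squares and using Cauchy–Schwarz, the ratio is
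$$\frac{(x\tilde g+y\tilde\lambda+mxy)^2}{\mu\tilde g^2/T+\nu\tilde\lambda^2/N+R}\le P+Q+\frac{m^2x^2y^2}{R}=P+Q+\frac{m^2PQ}{d_vP+d_uQ}.\tag{A.7}$$
The right side increases in $P$ and in $Q$. By (A.4), it is at most $\{1+\omega/2+o_p(1)\}L$ in the corner. With the ridge, $R$ is replaced by a quantity of at least $cL^2/n^2$. The third term is then $O_p(1)$, and the bound becomes $\{1+o_p(1)\}L$.

**Step 3: The bound is attained.** Let $m\ne0$ and fix $\varepsilon\in(0,1)$. Choose deterministic targets $x,y>0$ with $P=Q=(1-\varepsilon)L/2$, and set $\tilde g=TR/(\mu my)$ and $\tilde\lambda=NR/(\nu mx)$. Then (A.7) is an equality, with value $(1-\varepsilon)(1+\omega/2)L$. The implied targets for $x,y,\hat\lambda,\hat g$ are $O(\sqrt{L/n})$.

Consider the event that $\eta_i^\circ\in[\sqrt P,\sqrt P+1]$, that $|\eta_i|\le\sqrt L$, and that $\lambda_i^c+T^{-1/2}(\Sigma_u^{1/2}\eta_i)_2$ is within $n^{-1/2}$ of the target for $\hat\lambda$. By Assumption 6(i), its probability is at least
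$$cL^{-1/2}e^{-P/2}n^{-1/2}=n^{-1+\varepsilon/2-o(1)}.$$
So by (A.6), w.p.a.1 some row is within $O_p(n^{-1/2})$ of its targets. The same holds for some column. At the targets, the numerator of (A.7) is of order $L^2/n^2$ and the denominator is of order $L/n^2$. The perturbations change both by a factor $1+O_p(L^{-1/2})$. Hence $S^*\ge\{(1-\varepsilon)(1+\omega/2)-o_p(1)\}L$.

**Step 4: Conclusion.** Steps 1–3 give the limit of $S^*/L$. Statement (ii) follows because $c_\alpha^G=2L-\ell+O(1)$. If $\omega<2$, then $S^*=\max Z_{it}^2+o_p(1)$. Lemma B.1 gives the Gumbel limit and $S^*=2L-3\ell+2\log\ell+O_p(1)$, which proves (i).

For every $\omega$, $\tilde S^*=\max Z_{it}^2+o_p(1)$. Step 1 also applies to the simulated statistics. In the corner, they are at most $\{1+o_p(1)\}L$ by Cauchy–Schwarz and (A.4). The rank argument in Section A.2 then proves (iii). ∎

## B Technical Lemmas

**Lemma B.1.** *Let $Z_{it}$ be given by (A.3), with $\eta_i,\xi_t,\Sigma_{u,i},\Sigma_{v,t}$ as in Assumption 2. Under Assumptions 1(i)–(ii) and 4, $\ \mathbb P\{\max Z_{it}^2/2\le\beta_{NT}(K,\gamma)+x\}\to\exp(-e^{-x})$.*

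**Proof.** Put $y=\beta_{NT}(K,\gamma)+x$ and $m_N=\log N+(K/2-1)\ell+\frac12\log\ell$. Define $m_T$ likewise. Then
$$m_N+m_T-y=(K-\tfrac12)\ell+O(1).\tag{B.1}$$
The chi-squared tail gives $N\,\mathbb P(|\eta_1|^2>2m_N)=O(\ell^{-1/2})$, and likewise for $\xi_1$. It therefore suffices to study
$$I_{it}=\mathbf 1\{Z_{it}^2>2y,\ |\eta_i|^2\le2m_N,\ |\xi_t|^2\le2m_T\}.$$

Fix a cell and write $Z=(A'\xi+B'\eta)/(|A|^2+|B|^2)^{1/2}$, with $|A|=a_{it}$ and $|B|=b_{it}$. For a density $\mathsf p$ on $\mathbb R^K$, the quantity $\sup_z|z|^K\mathsf p(z)$ is scale invariant. Given $(l_i,w_t)$, it is bounded for both $A$ and $B$, by bounded support and Assumption 4(i). So $\log|A|$ and $\log|B|$ are conditionally independent with bounded densities. By convolution and dominated convergence, the density in Assumption 4(ii) is continuous.

Define $\vartheta\in(0,\pi/2)$ by $\cot\vartheta=|A|/|B|$. The derivative of $\log\cot\vartheta$ at $\pi/4$ is $-2$. So the density of $\vartheta$ is $2\gamma+o(1)$ on any shrinking neighborhood of $\pi/4$.

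*Step 1: One cell.* Let $\zeta_1=A'\xi/|A|$, $\zeta_2=B'\eta/|B|$, $R_1=(|\xi|^2-\zeta_1^2)/2$ and $R_2=(|\eta|^2-\zeta_2^2)/2$. Write
$$(\zeta_1,\zeta_2)=\pm\sqrt{2R}\,\big(\cos(\vartheta+\phi),\sin(\vartheta+\phi)\big),\qquad\phi\in(-\pi/2,\pi/2].$$
By rotation invariance, $R,\phi,R_1,R_2,\vartheta$ are independent, and $Z^2=2R\cos^2\phi$. We have $I_{it}=1$ exactly when $R\cos^2\phi>y$ and
$$1-\frac{m_N-R_2}{R}\le\cos^2(\vartheta+\phi)\le\frac{m_T-R_1}{R}.\tag{B.2}$$

Fix $(R,\phi,R_1,R_2)$ with $R\cos^2\phi>y$. If the interval in (B.2) is nonempty, then $y<R\le m_N+m_T$. This implies, uniformly, that $R\sim L$, that $\phi=o(1)$, and that the interval lies within $o(1)$ of $1/2$. The derivative of $\cos^2$ at $\pi/4$ is $-1$. So (B.2) confines $\vartheta$ to an interval near $\pi/4$ of length
$$\{1+o(1)\}(m_N+m_T-R-R_1-R_2)_+/L.$$
Now $2R$ is $Z^2$ plus an independent $\chi_1^2$ variable. So, given $Z^2>2y$, the nonnegative variable $R-y+R_1+R_2$ has bounded mean. By (B.1) and $\mathbb P(Z^2>2y)\sim e^{-y}/\sqrt{\pi y}$,
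$$NT\,\mathbb EI_{it}\sim NT\,\frac{e^{-y}}{\sqrt{\pi L}}\cdot2\gamma\,\frac{(K-\frac12)\ell}{L}=e^{-x}.\tag{B.3}$$

*Step 2: Two cells in a row.* Condition on the row variables $(u_i,l_i,\eta_i)$ with $|\eta_i|^2\le2m_N$, and at first also on $(w_t,\xi_t)$. Then $\zeta=(\zeta_1,\eta_i')'$ is fixed, and $Z=e'\zeta$ for the unit vector $e=(|A|,B')'/(|A|^2+|B|^2)^{1/2}\in\mathbb R^{K+1}$.

By Step 1, $I_{it}=1$ forces $|B|/|A|\in[1/2,2]$ for large $n$. On that region, $B/|A|$ has a bounded density. Hence $e$ has a bounded density on the corresponding part of the sphere. The event $Z^2>2y$ requires the squared sine of the angle between $e$ and $\zeta$ to be at most $(|\zeta|^2/2-y)_+/y$. These two caps have measure at most $C\{(|\zeta|^2/2-y)_+/L\}^{K/2}$.

Now integrate over $\zeta_1\sim\mathcal N(0,1)$. Since $y-m_N\asymp L$,
$$\mathbb E[I_{it}\mid u_i,l_i,\eta_i]\le\frac{C}{L^{K/2}}\,\mathbb E\big(\tfrac12\zeta_1^2+m_N-y\big)_+^{K/2}\le\frac{Ce^{m_N-y}}{L^{(K+1)/2}}\le\frac{C}{T\sqrt\ell}.$$
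Cells in one row are independent given the row variables. So $\mathbb EI_{it}I_{is}\le C\,\mathbb EI_{it}/(T\sqrt\ell)$ for $s\ne t$. Columns are symmetric.

*Step 3: Poisson approximation.* We use Theorem 1 of Arratia et al. (1989). Suppose each indicator $I_a$ is independent of the family of indicators outside a neighborhood $\mathcal B_a$ of $a$. Then
$$\Big|\mathbb P\Big(\sum_aI_a=0\Big)-e^{-\sum_a\mathbb EI_a}\Big|\le\sum_a\sum_{b\in\mathcal B_a}\mathbb EI_a\,\mathbb EI_b+\sum_a\sum_{b\in\mathcal B_a\setminus\{a\}}\mathbb EI_aI_b.$$
Take as the neighborhood of a cell its row and its column. By (B.3) and Step 2, the right side is $O(n^{-1}+\ell^{-1/2})$. ∎

**Lemma B.2.** *Let the conditions of Theorem 3.4(i) hold. Fix $|z|<1$ and let $h_i=h_i(z)$ be as in (A.5). Let $\mathcal F$ be generated by $Y$ and all the $\mathbf v_t,l_i,w_t,e_{it}$. For any $\mathcal F$-measurable random sets $\mathcal U_i$ and any $\varepsilon>0$,*
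$$\mathbb P\big(\mathbf u_i\in\mathcal U_i\text{ for all }i,\ \text{ and }\ \#\{i:\mathbf u_i+h_i\notin\mathcal U_i\}>\varepsilon N\big)\to0.$$
*The same holds with rows and columns exchanged.*

**Proof.** Let $\mathsf p(\cdot\mid l_i)$ be the density of $\mathbf u_i$ given $l_i$. Given $\mathcal F$, the $\mathbf u_i$ are independent with densities
$$\varpi_i(\mathbf u)\propto\mathsf p(\mathbf u\mid l_i)\prod_tf(Y_{it}-\mathbf u'D_{it}\mathbf v_t).$$
Fix $\rho\in(|z|^2,1)$. Call row $i$ *regular* if $\varpi_i(\mathbf u_i+h_i)\ge N^{-\rho}\varpi_i(\mathbf u_i)$.

We first show that a given row is regular w.p.a.1. Since $h_i\to0$ and translation is continuous in $L^1$,
$$\mathbb P\{\mathsf p(\mathbf u_i+h_i\mid l_i)<\tfrac12\mathsf p(\mathbf u_i\mid l_i)\}\le2\,\mathbb E\int|\mathsf p(\mathbf u+h_i\mid l_i)-\mathsf p(\mathbf u\mid l_i)|\,d\mathbf u\to0.$$
Let $d_t=h_i'D_{it}\mathbf v_t$. Then $\max_t|d_t|\to0$, and $J\sum_td_t^2=\{2|z|^2+o_p(1)\}\log N$ by the law of large numbers. By Assumption 5(ii) and Chebyshev's inequality,
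$$\sum_t\log\frac{f(\epsilon_{it}-d_t)}{f(\epsilon_{it})}=-\{|z|^2+o_p(1)\}\log N.$$
This proves the claim. The rows are identically distributed, so $o_p(N)$ of them are irregular.

Let $q_i=\mathbb P(\mathbf u_i\notin\mathcal U_i\mid\mathcal F)$ and $q=\sum_iq_i$. A change of variable gives
$$\mathbb P(i\text{ regular},\ \mathbf u_i+h_i\notin\mathcal U_i\mid\mathcal F)\le N^\rho\int\mathbf 1\{\mathbf u+h_i\notin\mathcal U_i\}\,\varpi_i(\mathbf u+h_i)\,d\mathbf u=N^\rho q_i.$$
Let $V$ count the regular rows with $\mathbf u_i+h_i\notin\mathcal U_i$. By conditional independence and Markov's inequality,
$$\mathbb P(\mathbf u_i\in\mathcal U_i\text{ for all }i,\ V>\varepsilon N/2\mid\mathcal F)\le\min\{e^{-q},\,2N^{\rho-1}q/\varepsilon\}.$$
The right side tends to zero uniformly in $q\ge0$. ∎

**Lemma B.3.** *Let Assumptions 1 and 3 hold, and condition on the types. Sample the cells of a fixed set independently, with a common probability of order $\pi_n$. Let $\mathcal B$ be a uniformly bounded class of coefficient arrays $\beta=(\beta_{j,it})$ on this set, having an $n^{-2}$-net in the maximum norm with at most $e^{CdL}$ points, where $d\ge1$. Let $\hat\beta$ minimize the sampled check loss over $\mathcal B$, and put $\mathcal R(\beta)=\sum_{j,i,t}(\beta_{j,it}-\Theta_{j,it})^2$. Then for any $\beta^*\in\mathcal B$, with probability at least $1-n^{-2}$,*
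$$\mathcal R(\hat\beta)\le C\{\mathcal R(\beta^*)+dL/\pi_n\}.$$

**Proof.** Let $\mathcal L(\beta)$ be the sampled loss at $\beta$ minus the sampled loss at the truth. For bounded $s$,
$$\mathbb E\{\rho_\tau(\epsilon_{it}-s)-\rho_\tau(\epsilon_{it})\}=\int_0^s\{\mathbb P(\epsilon_{it}\le r)-\tau\}\,dr\asymp s^2.$$
So $\mathbb E\mathcal L(\beta)\asymp\pi_n\mathcal R(\beta)$. The summands of $\mathcal L(\beta)$ are independent and bounded, with total variance at most $C\pi_n\mathcal R(\beta)$. Apply Bernstein's inequality on the net and use that $\rho_\tau$ is Lipschitz. With the stated probability, for all $\beta\in\mathcal B$,
$$c\pi_n\mathcal R(\beta)-CdL\le\mathcal L(\beta)\le C\pi_n\mathcal R(\beta)+CdL.$$
The result follows from $\mathcal L(\hat\beta)\le\mathcal L(\beta^*)$. ∎

**Lemma B.4.** *Let $\psi_{it}$ be i.i.d. with a fixed two-point law of mean zero and variance one. Let $x_{it}\in\mathbb R^{\bar K(N+T)}$ be deterministic, supported on row block $i$ and column block $t$, with $|x_{it}|\le Cn^{-1/2}$. Suppose that $N\asymp T$ and that the diagonal blocks of $\sum x_{it}x_{it}'$ are identity matrices. Then there is a coupling with $\mathbf g\sim\mathcal N(0,I)$ such that $\mathbb E\|\sum x_{it}\psi_{it}-\mathbf g\|_{\max}\le Cn^{-1/5}$.*

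**Proof.** Realize $\psi_{it}=B_{it}(\varsigma_{it})$, where the $B_{it}$ are independent Brownian motions and $\varsigma_{it}$ is the hitting time of the two support points. The function $q(s)=\mathbb P(\varsigma_{it}>s)$ decays exponentially and integrates to one.

Let $A(s)$ have columns $x_{it}\mathbf 1\{s\le\varsigma_{it}\}$, and let $Q=AA'$. For large $n$, $A$ has more columns than rows. So we can write $A=Q^{1/2}O$ with $OO'=I$, where $O(s)$ is a function of the set of unstopped cells. By Lévy's characterization, $\tilde B=\int O\,dB$ is a standard Brownian motion. We have
$$\sum x_{it}\psi_{it}=\int_0^\infty Q^{1/2}\,d\tilde B,\qquad\text{and we set}\qquad\mathbf g=\int_0^\infty q^{1/2}\,d\tilde B\sim\mathcal N(0,I).$$

Let $e_k$ be a coordinate vector. Since $(\sqrt\lambda-\sqrt q)^2\le|\lambda-q|$, coordinate $k$ of the difference has quadratic variation
$$\int_0^\infty e_k'(Q^{1/2}-q^{1/2}I)^2e_k\,ds\le\int_0^\infty|(Q-qI)e_k|\,ds.$$
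Suppose $k$ lies in row block $i$; columns are symmetric. The entries of $(Q-qI)e_k$ in that block are sums over $t$ of the independent centered variables $\mathbf 1\{s\le\varsigma_{it}\}-q(s)$, with weights $O(1/n)$. The other entries have squared sum at most $Cn^{-2}\sum_t\mathbf 1\{s\le\varsigma_{it}\}$.

By the Marcinkiewicz–Zygmund and Minkowski inequalities, $|(Q-qI)e_k|$ has $L^{10}$ norm at most $Cn^{-1/2}q(s)^{1/10}$. This bound is integrable in $s$. By the Burkholder–Davis–Gundy inequality, each coordinate of the difference then has $L^{20}$ norm at most $Cn^{-1/4}$. The maximum over $O(n)$ coordinates has mean at most $Cn^{-1/4+1/20}=Cn^{-1/5}$. ∎
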